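# CONVERGENCE RATES OF SERIES REGRESSION ESTIMATORS BY ADDING ONE DESIGN POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the rate $O_p(N/n+N^{-2\alpha})$ for the squared $L^2$-error of the least squares series estimator of a regression function, under the hypotheses of Popiński (2000). An independent point is added to the design, and the error at that point is read from one row of an orthogonal projection. The matrix of the normal equations is neither inverted nor compared with its expectation. The rates for square-integrable regression functions and for the uniform error follow from the same inequality.

2020 *Mathematics Subject Classification*: 62G08, 62G20.

*Key words and phrases*: series estimator, random design, exchangeability, leave-one-out identity, rate of convergence.

## 1. Introduction

Consider independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of a pair $(X,Y)$, where $Y$ is real and $X$ has a density $\varrho\ge c>0$ on a compact set $A\subset\mathbb R^d$. Write $f(x)=E(Y\mid X=x)$ and suppose that $\operatorname{Var}(Y\mid X=x)\le C$ on $A$. These assumptions stand throughout. Given an orthonormal system $e_1,e_2,\ldots$ in $L^2(A)$, put

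$$V_N=\operatorname{span}\{e_1,\ldots,e_N\},\qquad M_N^2=\sup_{x\in A}\sum_{k=1}^N e_k^2(x),\qquad \|g\|_\varrho^2=\int_A g^2\varrho,$$

and suppose that $M_N<\infty$. The series estimator $\widehat f_N$ is any minimizer of $\sum_{i=1}^n(Y_i-v(X_i))^2$ over $v\in V_N$. It satisfies the normal equations

$$\sum_{i=1}^n v(X_i)\widehat f_N(X_i)=\sum_{i=1}^n v(X_i)Y_i,\qquad v\in V_N. \tag{1}$$

With $K=M_N^2/c$, the Cauchy–Schwarz inequality gives

$$\|v\|_\infty^2\le M_N^2\int_A v^2\le K\|v\|_\varrho^2,\qquad v\in V_N. \tag{2}$$

Our aim is a simpler proof of the main theorem of Popiński [12], restated below as Theorem 2.1. The rate also appears in Newey [11]. Both proofs have four steps:

1. Orthonormalize the basis with respect to $\varrho$.
2. Prove a law of large numbers for the empirical Gram matrix.
3. Bound its smallest eigenvalue from below and invert it.
4. Carry the noise and the approximation error through the inverse.

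The last step can be shortened by centring at the $\varrho$-orthogonal projection of $f$, but the first three remain. Belloni, Chernozhukov, Chetverikov and Kato [1] and Chen and Christensen [4] allow larger $N$ by using matrix concentration inequalities in the second step. Recent treatments also rest on a lower bound for the Gram matrix; see [2, Section 6.2] and [8, Section 7.3]. The proof below dispenses with the first three steps, and replaces the fourth by computing the mean and variance of one scalar sum.

The closest earlier work concerns other estimators. Lemma 2.1 is a form of the classical leave-one-out identity (see Craven and Wahba [5], or [10, (11)]). Averaging it over $n+1$ exchangeable points, as in Lemma 2.2, is the idea of Forster and Warmuth [7], whose shrunken estimator was applied to series regression by Yang, Kuchibhotla and Tchetgen Tchetgen [14]. Related arguments are used for truncated least squares by Mourtada, Vaškevičius and Zhivotovskiy [10], and for ridge regression by Mourtada and Rosasco [9]. In these works the points of high leverage are controlled by modifying the estimator. The step added here, which we have not found in the literature, is inequality (3). It shows that under the growth condition of [12] the leverage term is a small fraction of the error itself, so that no modification is needed.

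## 2. Rates for the $L^2$-error

Let $X_0$ be a copy of $X$ independent of the sample. Let $\Pi=(p_{ij})_{i,j=0}^n$ be the orthogonal projection of $\mathbb R^{n+1}$ onto

$$W=\{(v(X_0),\ldots,v(X_n)):v\in V_N\}.$$

Fix a nonrandom $f_N\in V_N$ and put

$$u=\widehat f_N-f_N,\qquad S=\sum_{i=1}^n p_{0i}\,(Y_i-f_N(X_i)).$$

**Lemma 2.1.** *Every minimizer $\widehat f_N$ satisfies $u(X_0)=p_{00}\,u(X_0)+S$.*

*Proof.* Since $u\in V_N$ and $\Pi$ fixes $W$, we have $u(X_0)=\sum_{i=0}^n p_{0i}u(X_i)$. The row $(p_{0i})_{i=0}^n$ is also a column of $\Pi$, so it lies in $W$. Hence (1) gives $\sum_{i=1}^n p_{0i}u(X_i)=S$. ∎

**Lemma 2.2.** *We have*

$$E\sum_{i=0}^n p_{0i}^2\le\frac{N}{n+1},\qquad ES^2\le\frac{CN}{n+1}+\|f-f_N\|_\varrho^2 .$$

*Proof.* A permutation of $X_0,\ldots,X_n$ preserves their joint law and permutes the rows and columns of $\Pi$ accordingly. Therefore

$$E\sum_{i=0}^n p_{0i}^2=Ep_{00}=\frac{E\operatorname{Tr}\Pi}{n+1}\le\frac N{n+1}.$$

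Let $r=(f(X_i)-f_N(X_i))_{i=0}^n$ and $Q=\Pi-\operatorname{diag}\Pi$. Given $X_0,\ldots,X_n$, the sum $S$ has variance at most $C\sum_i p_{0i}^2$ and mean $(Qr)_0$. As quadratic forms, $\Pi$ and $\operatorname{diag}\Pi$ both lie between $0$ and $I$, so $|Qr|\le|r|$ in the Euclidean norm. By the same permutation symmetry,

$$E(Qr)_0^2=\frac{E|Qr|^2}{n+1}\le\frac{E|r|^2}{n+1}=\|f-f_N\|_\varrho^2 .\qquad ∎$$

**Theorem 2.1** ([12, Theorem 2.1]). *Let $N=N(n)\to\infty$ with $NM_N^2/n\to0$. If $\|f-f_N\|_\infty=O(N^{-\alpha})$ for some $\alpha>0$ and some $f_N\in V_N$, then*

$$\int_A(f-\widehat f_N)^2\varrho=O_p(N/n+N^{-2\alpha}).$$

*Proof.* Let $E_0$ denote integration over $X_0$ with the sample held fixed. Since $u$ does not depend on $X_0$, Lemma 2.1, the triangle inequality and (2) give

$$\|u\|_\varrho\le (K\,E_0p_{00}^2)^{1/2}\,\|u\|_\varrho+(E_0S^2)^{1/2}. \tag{3}$$

By Lemma 2.2 and Markov's inequality, $K\,E_0p_{00}^2\le1/4$ except on an event of probability at most $4KN/n\to0$. Outside that event, (3) yields

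$$\|u\|_\varrho^2\le4E_0S^2. \tag{4}$$

Lemma 2.2 and Markov's inequality, now applied to $E_0S^2$, show that

$$\|\widehat f_N-f_N\|_\varrho^2=O_p\big(N/n+\|f-f_N\|_\varrho^2\big). \tag{5}$$

As $\|f-f_N\|_\varrho\le\|f-f_N\|_\infty=O(N^{-\alpha})$, the triangle inequality finishes the proof. ∎

No upper bound on $\varrho$ was used. The matrix $\Pi$ is a Borel function of the design, by the Gram–Schmidt procedure. Neither the exceptional event nor the right side of (4) depends on the choice of minimizer, so the bound holds for all minimizers at once. The minimizers form an affine space, and a bounded affine space is a single point. Thus (4) also proves that $\widehat f_N$ is unique with probability at least $1-4KN/n$, which is the bound found in [12].

Uniform approximation played no part in (5), so the mean-square version follows too.

**Theorem 2.2** ([12, Theorem 2.2]). *Let $N=N(n)\to\infty$ with $NM_N^2/n\to0$. Suppose that $\varrho\le D$ and $f\in L^2(A)$, and let $f_N$ be the element of $V_N$ nearest to $f$ in $L^2(A)$. Then*

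$$\int_A(f-\widehat f_N)^2\varrho=O_p\Big(N/n+\int_A(f-f_N)^2\Big).$$

*Proof.* Combine (5) with $\|f-f_N\|_\varrho^2\le D\int_A(f-f_N)^2$ and the triangle inequality. ∎

## 3. Rates for the uniform error

One more use of (2) turns (5) into a bound in the supremum norm.

**Theorem 3.1** ([12, Theorem 3.1]). *Under the hypotheses of Theorem 2.1,*

$$\|f-\widehat f_N\|_\infty=O_p\big(M_N(\sqrt{N/n}+N^{-\alpha})\big).$$

*Proof.* Since $\|v\|_\varrho\le\|v\|_\infty$, inequality (2) forces $K\ge1$. It therefore gives

$$\|f-\widehat f_N\|_\infty\le\sqrt K\,\big(\|f-f_N\|_\infty+\|\widehat f_N-f_N\|_\varrho\big).$$

Now apply (5). ∎

## 4. Conclusions

The three rates for $\widehat f_N$ in [12] all follow from (3). The remaining theorem of that paper concerns a different estimator, defined through an eigenvalue of the Gram matrix, and is not treated here. We end with two extensions, neither of which is needed above.

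First, the growth condition can be relaxed without matrix concentration inequalities. The condition below is weaker than both $NM_N^2/n\to0$ and the condition $M_N^2\log N/n\to0$ of [1, 4]. Its proof borrows the contraction estimate for the randomized Kaczmarz method [13] and the telescoping estimate for the Widrow–Hoff rule [3]. Both are derived here from (6).

**Theorem 4.1.** *Theorems 2.1, 2.2 and 3.1 remain true when $NM_N^2/n\to0$ is replaced by $N\exp(-cn/M_N^2)\to0$.*

*Proof.* Give $V_N$ the inner product associated with $\|\cdot\|_\varrho$, and let $k_i\in V_N$ represent evaluation at $X_i$. By (2), $\|k_i\|_\varrho^2\le K$. Define $T_iw=w-w(X_i)k_i/K$ and $T=T_n\cdots T_1$. Expanding the square, we find for $v,w\in V_N$ that

$$\|v-T_iw\|_\varrho^2\le\|v-w\|_\varrho^2+\frac{2v(X_i)w(X_i)-w(X_i)^2}{K}. \tag{6}$$

Taking $v=0$ and using independence gives $E\|Tw\|_\varrho^2\le(1-1/K)^n\|w\|_\varrho^2$ for nonrandom $w$. Summing over an orthonormal basis, we see that the operator norm satisfies $E\|T\|^2\le Ne^{-n/K}$. Hence $\|T\|\le1/2$ with probability at least $1-4Ne^{-n/K}\to1$.

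The numerator in (6) is at most $v(X_i)^2$. Applying (6) successively with $w=T_{i-1}\cdots T_1v$ therefore gives $K\|v-Tv\|_\varrho^2\le\sum_{i=1}^n v(X_i)^2$. So, when $\|T\|\le1/2$, every $v\in V_N$ satisfies

$$v(X_0)^2\le K\|v\|_\varrho^2\le4K\|v-Tv\|_\varrho^2\le4\sum_{i=1}^n v(X_i)^2 .$$

Choose $v$ with $v(X_i)=p_{0i}$ for $i=0,\ldots,n$. Then $p_{00}^2\le4(p_{00}-p_{00}^2)$, so $p_{00}\le4/5$ whatever the value of $X_0$. By Lemma 2.1, $|u(X_0)|\le5|S|$. This gives (4) with $25$ in place of $4$, and (5) and the three theorems follow as before. ∎

For a statement about all minimizers, this condition cannot be weakened in general. Take the Haar system on $[0,1]$ with $\varrho=c=1$ and $N$ a power of two, so that $M_N^2=N$. The set of minimizers is bounded exactly when each of the $N$ dyadic cells contains a design point. By the coupon collector theorem [6], the probability of this tends to one, as $N\to\infty$, if and only if $Ne^{-n/N}\to0$.

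Second, the errors $\eta_i=Y_i-f(X_i)$ entered only through the conditional mean and variance of $S$. Suppose instead that they come from a centred stationary sequence, independent of the design, with $\sum_{k\in\mathbb Z}|\operatorname{cov}(\eta_0,\eta_k)|\le C$. Then $\operatorname{Var}(\sum_i a_i\eta_i)\le C\sum_i a_i^2$ for all real $a_i$, and every proof above applies unchanged. For such errors the variance term $M_N^2/n$ obtained in [12, Section 4] can thus be replaced by $N/n$.
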